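\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\md}{\mathfrak D}
\newcommand{\E}{\mathbb E}
\newcommand{\esp}{\varepsilon_{\rm sp}}
\newcommand{\enb}{\varepsilon_{\rm nb}}
\newcommand{\ene}{\varepsilon_{\rm ne}}
\newcommand{\epe}{\varepsilon_{\rm pe}}
\newcommand{\Mix}{\operatorname{Mix}}
\newcommand{\SD}{\mathrm{SD}}

\title{A Quantitative Characterization of Serial Dictatorships\\ in Basic Categorized Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a basic categorized domain there are $n\ge2$ agents and $p$ categories of $n$ items each, and every agent receives one item per category. Mackin and Xia proved that for $p\ge2$, serial dictatorships are the only deterministic mechanisms that are strategy-proof, non-bossy, and category-wise neutral.

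We strengthen this theorem by allowing all three axioms to fail. Let $p\ge 2$, let $m=n^p$ be the number of bundles, and let preferences be independent and uniformly random. If random tests of the three axioms fail with total probability $\varepsilon$, then the mechanism agrees with one serial dictatorship on all but at most an $m^{26}\varepsilon$ fraction of profiles. The linear dependence on $\varepsilon$ is optimal, and a factor polynomial in $m$ is necessary. We prove a similar theorem for sequential dictatorships, with two-agent efficiency in place of neutrality. It holds for independent preferences in which every ordered pair of bundles is ranked first and second with probability at least $\kappa$, with a factor polynomial in $n/\kappa$.
\end{abstract}

\section{Introduction}

Suppose a company must give each of its $12$ new engineers one project and one office, and is evaluating a program for the task. The engineers rank the $144$ (project, office) bundles. The company runs the program on random rankings and finds that a false report almost never helps an engineer. It also finds that an engineer almost never changes her colleagues' bundles while keeping her own, and that renaming the projects or the offices almost never matters. What can it conclude?

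With ``never'' in place of ``almost never'', the answer is a theorem of Mackin and Xia~\cite[Theorem~1]{MX}. For $n$ agents and $p\ge2$ categories of $n$ items each, a mechanism that is \emph{strategy-proof}, \emph{non-bossy}, and \emph{category-wise neutral} is a \emph{serial dictatorship}: the agents take their favorite available bundles in a fixed order.

For any other mechanism, however, that theorem promises only one violation, and with $m=n^p$ bundles there are $(m!)^n$ profiles in which it might hide. Its proof also passes through very unlikely profiles, such as one in which all agents report the same ranking. This leaves room for a mechanism that is far from dictatorial and whose violations are too rare to be found.

\vspace{2mm}
{\noindent\bf Our Contributions.}
We show that under uniformly random preferences there is no such mechanism. Let $\varepsilon(f)$ be the sum of the probabilities that a deterministic mechanism $f$ fails a random test of each of the three axioms. Let $\delta(f)$ be the fraction of profiles on which $f$ differs from the nearest serial dictatorship. Our main result (Theorem~\ref{thm:main}) is that for all $n\ge2$ and $p\ge2$,
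\[
\varepsilon(f)/6\;\le\;\delta(f)\;\le\;m^{26}\,\varepsilon(f).
\]
The characterization of Mackin and Xia is the case $\varepsilon(f)=0$, and our proof does not use it. The factor $m^{26}$ is polynomial in the length of a single ranking, and is polynomial in $n$ for fixed $p$. We have not optimized the exponent, but the factor cannot be smaller than $2nm/3$.

Our second result (Theorem~\ref{thm:seq}) drops neutrality and covers non-uniform independent preferences in which every ordered pair of bundles has some chance of being ranked first and second. Suppose that $p\ge2$, that $f$ is nearly strategy-proof and nearly non-bossy, and that its allocation can rarely be improved by an exchange between two agents. Then $f$ is close to a \emph{sequential} dictatorship, in which earlier picks may determine who picks next.

The proofs never move many agents to unlikely reports at once. We recover the order of dictators from deviations of at most two agents, and we derive efficiency from neutrality by a correlation inequality. Section~\ref{sec:cons} gives consequences for manipulation, testing, and rank efficiency.

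\vspace{2mm}
{\noindent\bf Related Work and Discussions.}
The theorem of Mackin and Xia extends that of Svensson~\cite{Sv} for one category. P\'apai~\cite{Pa} and Hatfield~\cite{Hat} characterized dictatorships when agents receive several uncategorized items. For several categories, Monte and Tumennasan~\cite{MT} proved that strategy-proof, non-bossy, Pareto optimal mechanisms are sequential dictatorships on every domain containing the lexicographic preferences. Theorem~\ref{thm:seq} strengthens their result on the unrestricted domain, but does not cover the lexicographic domain. Later characterizations include those of Sikdar et al.~\cite{Si} for lexicographic preferences over categories and of Babaioff and Manaker Morag~\cite{BM} for uncategorized goods. All of these results require their axioms at every profile. We know of no earlier quantitative version of them.

Our question is modeled on the quantitative Gibbard--Satterthwaite theorems of Friedgut, Kalai, Keller, and Nisan~\cite{FKKN}, Isaksson, Kindler, and Mossel~\cite{IKM}, and Mossel and R\'acz~\cite{MR}. When $n=2$, our problem is an election with two voters and $2^p$ alternatives, which falls within their framework. When $n\ge3$ it does not, because an agent is indifferent among the allocations that give her the same bundle. Moreover, there are $(n!)^p$ allocations, so a bound polynomial in the number of alternatives would be superexponential in $n$.

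We borrow several tools. Restricting a mechanism to two agents, and linking their conflicts through overlapping bundles, is the method of Root and Ahn~\cite{RA}. Lemma~\ref{lem:secure} is a form of their local dictatorship theorem, which we reprove because we need it on small sets of reports. Lemma~\ref{lem:box} uses the hybrid argument familiar from the Efron--Stein inequality~\cite{ES}. Lemma~\ref{lem:harris} adds an error term to the usual proof of Harris's inequality~\cite{Har}, which was applied to voting in a different way in~\cite{FKKN}.

\section{Categorized Domains and Approximate Axioms}

\begin{dfn}[\cite{MX}]
A \emph{basic categorized domain} has $n$ agents and $p$ categories $D_1,\dots,D_p$, each containing $n$ items. A \emph{bundle} is an element of $\md=D_1\times\dots\times D_p$, and $m=|\md|=n^p$. An \emph{allocation} gives each agent one bundle and uses each item exactly once. A \emph{profile} $P=(R_1,\dots,R_n)$ consists of a linear order on $\md$ for each agent. A \emph{mechanism} $f$ maps profiles to allocations, and $f^j(P)$ is the bundle of agent $j$.
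\end{dfn}

Throughout, mechanisms are deterministic and, unless stated otherwise, $n\ge2$ and $p\ge2$. Hence $m\ge4$, $m\ge n^2$, and $m\ge np$. Two bundles \emph{overlap} if they share an item, and are \emph{disjoint} otherwise. For disjoint $y$ and $z$, let $\Mix(y,z)=\prod_{i}\{y_i,z_i\}$. For $c\in\Mix(y,z)$, let $\bar c$ be the bundle formed by the remaining items of $y$ and $z$. An allocation is \emph{pair-efficient} at $P$ if there are no agents $j$ and $k$, holding $y$ and $z$, and no $c\in\Mix(y,z)$ such that $c\succ_{R_j}y$ and $\bar c\succ_{R_k}z$. Pareto optimality implies pair-efficiency. Similar two-agent conditions appear in~\cite{Ek,Fe}.

Let $P$ be drawn from a product distribution $\mu=\mu_1\times\dots\times\mu_n$. Let $P^{(j)}$ be obtained from $P$ by replacing $R_j$ with an independent draw from $\mu_j$. We measure the failure of four axioms.

\begin{itemize}
\item \emph{Strategy-proofness:} $\esp=\frac1n\sum_j\Pr[f^j(P^{(j)})\succ_{R_j}f^j(P)]$.
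\item \emph{Non-bossiness:} $\enb=\frac1n\sum_j\Pr[f^j(P^{(j)})=f^j(P)\text{ and }f(P^{(j)})\ne f(P)]$.
\item \emph{Category-wise neutrality:} $\ene=\frac1p\sum_i\Pr[f(M_i(P))\ne M_i(f(P))]$. Here $M_i$ is an independent uniformly random permutation of $D_i$, acting on profiles and allocations by renaming items.
\item \emph{Pair-efficiency:} $\epe=\Pr[f(P)\text{ is not pair-efficient at }P]$.
\end{itemize}

When $\mu$ is uniform, each quantity is zero exactly when the corresponding axiom holds. For $\kappa>0$, we call $\mu$ \emph{$\kappa$-rich} if, for all $j$ and all distinct $x,y\in\md$, an order drawn from $\mu_j$ ranks $x$ first and $y$ second with probability at least $\kappa$. Necessarily $\kappa\le1/12$. The uniform distribution is $m^{-2}$-rich.

In a \emph{sequential dictatorship}, agents are called one at a time, and each takes her best bundle among the remaining items. The first agent is fixed, and each later agent is determined by the earlier agents and the bundles they took. The \emph{serial dictatorship} $\SD_\pi$ always calls the agents in the order $\pi$. Sequential dictatorships are strategy-proof, non-bossy, and Pareto optimal. Serial dictatorships are also category-wise neutral. We write
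\[
\delta(f)=\min_\pi\Pr[f(P)\ne\SD_\pi(P)],\qquad
\delta_{\rm seq}(f)=\min_{g}\Pr[f(P)\ne g(P)],
\]
where $g$ ranges over sequential dictatorships.

\begin{ex}\label{ex:second}
Let $\mu$ be uniform. Give agent $1$ her \emph{second}-ranked bundle, and then let agents $2,\dots,n$ take their best remaining bundles in turn. This mechanism is non-bossy and category-wise neutral. Only agent $1$ can gain from a false report, and she does so exactly when that report ranks her favorite bundle second. Thus $\esp=1/(nm)$.

In any serial dictatorship, agent $1$ chooses from a set that is independent of her report. If the set has $s$ bundles, she receives her second-ranked bundle with probability $\frac{s(m-s)}{m(m-1)}\le\frac13$. Therefore $\delta(f)\ge2/3$. \hfill$\Box$
\end{ex}

\section{A Quantitative Axiomatic Characterization}

\begin{thm}\label{thm:main}
Let $n\ge2$ and $p\ge2$, and let $\mu$ be uniform. For every mechanism $f$ for a basic categorized domain, the quantity $\varepsilon(f)=\esp+\enb+\ene$ satisfies
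\[
\varepsilon(f)/6\le\delta(f)\le m^{26}\,\varepsilon(f).
\]
\end{thm}

\begin{thm}\label{thm:seq}
Let $n\ge2$ and $p\ge2$, and let $\mu$ be a $\kappa$-rich product distribution. For every mechanism $f$ for a basic categorized domain, the quantity $\varepsilon'(f)=\esp+\enb+\epe$ satisfies
\[
\varepsilon'(f)/5\le\delta_{\rm seq}(f)\le14\,(n/\kappa)^4\,\varepsilon'(f).
\]
\end{thm}

The two proofs share seven lemmas. Lemmas~\ref{lem:mono}--\ref{lem:pair} concern one or two agents, with all other reports fixed. Lemmas~\ref{lem:hist}--\ref{lem:box} turn this local information into an order of dictators. Theorem~\ref{thm:main} needs two further lemmas, which derive approximate pair-efficiency from neutrality.

Consider two profiles that differ at most in the report of agent $j$. They form a \emph{violation} if one of the following holds:
\begin{itemize}
\item according to her report in one of the profiles, $j$ strictly prefers the bundle she gets in the other;
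\item $j$ gets the same bundle in both profiles, but the allocations differ.
\end{itemize}
Let $v_j$ be the probability that $P$ and $P^{(j)}$ form a violation. These two profiles are exchangeable, so
\begin{equation}\label{eq:v}
v=v(f):=\sum_j v_j\le2n(\esp+\enb).
\end{equation}

We start with the usual monotonicity property (compare \cite[Lemma~1]{MX}), for a single step.

\begin{lem}\label{lem:mono}
Suppose $P$ and $P'=(R_j',R_{-j})$ do not form a violation. If every bundle above $f^j(P)$ in $R_j'$ is also above it in $R_j$, then $f(P')=f(P)$.
\end{lem}

\begin{proof}
Let $x=f^j(P)$ and $x'=f^j(P')$. If $x\ne x'$, then $x\succ_{R_j}x'$ and $x'\succ_{R_j'}x$, contrary to the hypothesis. So $x=x'$, and the allocations coincide because there is no violation.
\end{proof}

A set of orders is \emph{ample} if, for all distinct $x,y\in\md$, it contains an order that ranks $x$ first and $y$ second. We write $[x,y]$ for such an order, and say that a report \emph{tops} the bundle it ranks first. A \emph{square} for agents $j\ne k$ is the set of profiles obtained by fixing all other reports and letting the reports of $j$ and $k$ range over two ample sets. It is \emph{clean} if it contains no violation.

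In a clean square, let $O_j(R_k)$ be the set of bundles that $j$ can obtain when $k$ reports $R_k$. Agent $j$ always receives her best bundle in this set, and she obtains any member of it by topping that member. Let $Y_j=\bigcup_{R_k}O_j(R_k)$. A bundle is \emph{secure} for $j$ if it belongs to $O_j(R_k)$ for every $R_k$ in the square. The same definitions apply with $j$ and $k$ exchanged. The next lemma shows that secure bundles decide all conflicts.

\begin{lem}\label{lem:secure}
In a clean square for $j$ and $k$:
\begin{enumerate}
\item if $y\in Y_j$ and $z\in Y_k$ overlap, then either $y$ is secure for $j$ or $z$ is secure for $k$, but not both;
\item at any profile where the bundle of $k$ is not secure for her, $j$ receives her best bundle in $Y_j$.
\end{enumerate}
\end{lem}

\begin{proof}
Call $(y,z)\in Y_j\times Y_k$ \emph{attained} if $j$ gets $y$ and $k$ gets $z$ at some profile of the square. By Lemma~\ref{lem:mono}, they then get $y$ and $z$ whenever they top these bundles. We show that the conclusion of (1) holds for every unattained pair. This proves (1), since overlapping pairs are unattained.

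Let $(y,z)$ be unattained. The bundles cannot both be secure, since topping them would attain the pair. Choose attained pairs $(y',z)$ and $(y,z')$, and let $R_j=[y,y']$.

Suppose first that $z\notin O_k(R_j)$. Against any report that tops $z$, agent $j$ can obtain $y'$, so $R_j$ gives her $y$ or $y'$. If it gave her $y'$, the allocation would be the same as when she tops $y'$, and $k$ would get $z$. Hence $R_j$ gives her $y$ against every report that tops $z$. Now let $R_k$ be arbitrary, and let $w\ne z$ be the bundle of $k$ at $(R_j,R_k)$. Agent $k$ also gets $w$ at $(R_j,[z,w])$, so the two allocations coincide. Thus $j$ gets $y$ at $(R_j,R_k)$, and $y$ is secure for $j$.

Suppose instead that $z\in O_k(R_j)$. At $(R_j,[z,z'])$ agent $k$ gets $z$, so $j$ does not get her top bundle $y$. Hence $y\notin O_j([z,z'])$. The previous paragraph, with the agents exchanged, shows that $z$ is secure for $k$.

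For (2), suppose that $k$ gets $z$ while $j$ prefers some $y\in Y_j$ to her own bundle. Let $k$ switch to a report $R_k$ that tops $z$. The allocation is unchanged, so $y\notin O_j(R_k)$. Thus $(y,z)$ is unattained and $y$ is not secure for $j$. It follows that $z$ is secure for $k$.
\end{proof}

The next two lemmas are where we need more than one category. The first will show that an agent who can choose freely from the remaining items keeps this freedom when another agent changes her report. It assumes no efficiency.

\begin{lem}\label{lem:full}
In a clean square for $j$ and $k$, let $X\subseteq\md$ be a Cartesian product of sets of items. Suppose there is a report $R_k$ such that $O_j(R_k)=X$ and such that, when $k$ reports $R_k$, she gets a bundle in $X$ whatever $j$ reports. Then no bundle in $X$ is secure for $k$.
\end{lem}

\begin{proof}
Suppose otherwise, and let $z$ be the $R_k$-best bundle in $X$ that is secure for $k$. If $j$ tops $z$ against $R_k$, then $j$ gets $z$ and $k$ gets some $z'\in X\setminus\{z\}$. Since $z$ is secure for $k$, we have $z'\succ_{R_k}z$.

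Let $w=(z_1,z_2',\dots,z_p')$. Then $w\in X\subseteq Y_j$, and $w$ overlaps both $z$ and $z'$. By Lemma~\ref{lem:secure}(1) for $(w,z)$, the bundle $w$ is not secure for $j$. By the same statement for $(w,z')$, the bundle $z'$ is secure for $k$. This contradicts the choice of $z$.
\end{proof}

\begin{lem}\label{lem:pair}
Suppose that a square for $j$ and $k$ is clean and that $f$ is pair-efficient at all its profiles. Then one of the two agents has no secure bundle. If $k$ has none, then at every profile of the square $j$ gets her best bundle in $Y_j$, and the bundles $y$ of $j$ and $z$ of $k$ satisfy $\Mix(y,z)\subseteq Y_j$.
\end{lem}

\begin{proof}
Suppose that $y$ is secure for $j$ and $z$ is secure for $k$. They are disjoint by Lemma~\ref{lem:secure}(1). For $c\in\Mix(y,z)\setminus\{y\}$, consider the reports $[c,y]$ and $[\bar c,z]$. Each agent gets one of her two best bundles. The outcome $(y,z)$ is not pair-efficient, $c$ overlaps $z$, and $y$ overlaps $\bar c$. So the outcome is $(c,\bar c)$.

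Taking $c=z$ gives $z\in Y_j$. Taking $c\notin\{y,z\}$, which is possible since $p\ge2$, gives a bundle $\bar c\in Y_k$ that overlaps both $y$ and $z$. By Lemma~\ref{lem:secure}(1) for $(z,z)$ and $(y,\bar c)$, the bundle $z$ is not secure for $j$ and $\bar c$ is not secure for $k$. This contradicts Lemma~\ref{lem:secure}(1) for $(z,\bar c)$.

Now suppose that $k$ has no secure bundle. By Lemma~\ref{lem:secure}(2), $j$ always gets her best bundle in $Y_j$. Let $(y,z)$ be an outcome, and suppose that $c\in\Mix(y,z)\setminus Y_j$. When the agents top $y$ and $z$, they get these bundles. If $j$ switches to $[c,y]$, she keeps $y$, so $k$ keeps $z$. If $k$ then switches to $[\bar c,z]$, agent $j$ still gets $y$. So $k$ cannot get $\bar c$, and gets $z$. This allocation is not pair-efficient, a contradiction.
\end{proof}

We now return to all $n$ agents. For each agent $j$ and each ordered pair of distinct bundles $x,y$, fix one order $[x,y]$. We call these orders the \emph{probes} of $j$; later they will be chosen at random. The \emph{squares at $P$} are those in which two agents range over their probes and their reports in $P$, while the others report as in $P$. We call $P$ \emph{regular} if all squares at $P$ are clean. Let
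\[
O_j(P)=\{f^j(L,R_{-j}):L\text{ is a probe of }j\}.
\]
This set does not depend on $R_j$. If $P$ is regular, it equals $O_j(R_k)$ in the square at $P$ for $j$ and any other agent $k$, and $f^j(P)$ is its $R_j$-best member.

A pair of profiles $P$ and $P'=(R_k',R_{-k})$ is \emph{safe} if:
\begin{itemize}
\item both profiles are regular and they do not form a violation;
\item they still do not form a violation after the report of any one agent $j\ne k$ is replaced, in both, by the same probe.
\end{itemize}
For a safe pair and any $j\ne k$, the union of the squares for $j$ and $k$ at $P$ and at $P'$ is a clean square.

A \emph{history of length $s$}, where $1\le s\le n$, is a sequence $h=(j_1,x^1,\dots,j_{s-1},x^{s-1},j_s)$ of distinct agents and pairwise disjoint bundles. We write $|h|=s$. For $t\le s$, let $X_t$ be the set of bundles disjoint from $x^1,\dots,x^{t-1}$; it is a Cartesian product. Define
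\begin{align*}
B_h&=\{P: x^t\text{ is the $R_{j_t}$-best bundle in }X_t\text{ for all }t<s\},\\
G_h&=\{P\in B_h: P\text{ is regular and }O_{j_t}(P)=X_t\text{ for all }t\le s\}.
\end{align*}
The set $B_h$ is a product of sets of orders, one for each agent. At a profile in $G_h$, each $j_t$ gets her best bundle in $X_t$, just as in a dictatorship. If $h_t$ denotes the initial part of $h$ of length $t$, then $G_h\subseteq G_{h_t}$. The next lemma shows that a safe step within $B_h$ cannot leave $G_h$.

\begin{lem}\label{lem:hist}
Let $h$ be a history of length $s$, and let $P\in G_h$.
\begin{enumerate}
\item For $t\le s$ and $k\notin\{j_1,\dots,j_t\}$, replacing $R_k$ by a probe does not change the bundle of $j_t$.
\item $P$ belongs to no other set $G_{h'}$ with $|h'|=s$.
\item If $P'\in B_h$ and the pair $P,P'$ is safe, then $P'\in G_h$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We use induction on $t$. Put $j=j_t$ and consider the square for $j$ and $k$ at $P$. If at most one of these two agents switches to a probe, then by induction $j_1,\dots,j_{t-1}$ keep $x^1,\dots,x^{t-1}$, so $j$ and $k$ both get bundles in $X_t$. Since $O_j(P)=X_t$, Lemma~\ref{lem:full} shows that no bundle in $X_t$ is secure for $k$. When $k$ alone switches to a probe, Lemma~\ref{lem:secure}(2) therefore gives $j$ her best bundle in $Y_j\supseteq X_t$. This bundle lies in $X_t$, so it is $f^j(P)$.

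(2) Suppose that $P\in G_{h'}$, and that $h$ and $h'$ have the same first $t-1$ agents. The definitions of $B_h$ and $B_{h'}$ force the same first $t-1$ bundles, and hence the same set $X_t$. If the $t$-th agent of $h'$ were $k\ne j_t$, she could obtain $f^{j_t}(P)\in X_t=O_k(P)$ by a probe, contradicting (1). By induction, $h'=h$.

(3) Write $P'=(R_k',R_{-k})$. We show by induction on $t\le s$ that $O_{j_t}(P')=X_t$. Put $j=j_t$. If $j=k$, then $O_j(P')=O_j(P)=X_t$. So assume that $j\ne k$.

When $j$ uses a probe at $P$ or at $P'$, agents $j_1,\dots,j_{t-1}$ receive $x^1,\dots,x^{t-1}$. For $t=1$ this is vacuous. For $t>1$ it follows from (1), since both profiles lie in $B_h$ and, by induction, in $G_{h_{t-1}}$. There are two cases.

\begin{itemize}
\item Suppose $k\in\{j_1,\dots,j_{t-1}\}$. For every probe of $j$, agent $k$ gets the same bundle from $R_k$ and from $R_k'$. By safety, the allocations coincide. Hence $O_j(P')=O_j(P)=X_t$.
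\item Suppose $k\notin\{j_1,\dots,j_t\}$. Consider the union of the squares for $j$ and $k$ at $P$ and at $P'$. By Lemma~\ref{lem:full}, applied with $R_k$, no bundle in $X_t$ is secure for $k$ in this square. When $j$ uses a probe against $R_k'$, both agents get bundles in $X_t$, so $O_j(P')\subseteq X_t$. By Lemma~\ref{lem:secure}(2), $j$ then gets her best bundle in $Y_j\supseteq X_t$, so $O_j(P')=X_t$.\qedhere
\end{itemize}
\end{proof}

Efficiency is needed only to show that the sets $G_h$ cover most profiles.

\begin{lem}\label{lem:cover}
If $P$ is regular and $f$ is pair-efficient at all profiles in the squares at $P$, then $P\in G_h$ for some history $h$ of length $n$.
\end{lem}

\begin{proof}
Say that $j$ \emph{leads} $k$ if $k$ has no secure bundle in their square at $P$. By Lemma~\ref{lem:pair}, one of any two agents leads the other. If $j$ leads $k$, the same lemma gives $O_k(P)\subseteq Y_j=O_j(P)$. The inclusion is strict, because $j$ keeps $f^j(P)$ under every probe of $k$. We can therefore list the agents as $j_1,\dots,j_n$, in decreasing order of $|O_j(P)|$, so that each leads all later ones. Let $x^t=f^{j_t}(P)$, and let $h$ be the resulting history. It suffices to show that $O_{j_t}(P)=X_t$ for all $t$.

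The agents before $j_t$ lead her, so they keep their bundles when she uses a probe. Hence $O_{j_t}(P)\subseteq X_t$. Now let $y\in O_{j_t}(P)$, and let $y'\in X_t$ differ from $y$ in one item. When $j_t$ obtains $y$ by a probe, the new item of $y'$ belongs to the bundle $z$ of some later agent. Lemma~\ref{lem:pair} gives $y'\in\Mix(y,z)\subseteq O_{j_t}(P)$. Thus the nonempty set $O_{j_t}(P)$ is closed under changing one item within the product $X_t$, and so equals $X_t$.
\end{proof}

For fixed probes, define
\[
\eta=\sum_k\Pr[\text{the pair }P,P^{(k)}\text{ is not safe}],\qquad
\gamma=1-\sum_{|h|=n}\mu(G_h),\qquad
\rho_h=\frac{\mu(G_h)}{\mu(B_h)}.
\]
The next lemma says that, when violations are rare, $G_h$ typically fills either almost none or almost all of $B_h$.

\begin{lem}\label{lem:box}
Let $\mu$ be $\kappa$-rich. For every choice of probes and every $s\le n$,
\begin{equation}\label{eq:box}
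\sum_{|h|=s}\mu(G_h)(1-\rho_h)\le\eta/\kappa.
\end{equation}
If each probe $[x,y]$ of each agent $j$ is drawn independently from $\mu_j$ conditioned on beginning with $x,y$, then
\begin{equation}\label{eq:exp}
\E\eta\le3n^2\kappa^{-3}v,\qquad
\E\gamma\le n\kappa^{-3}v+n^2\kappa^{-2}\epe .
\end{equation}
\end{lem}

\begin{proof}
Fix $h$, and draw two independent profiles $Q_0$ and $Q_n$ from $\mu$ conditioned on $B_h$. Let $Q_k$ take its first $k$ reports from $Q_n$ and the rest from $Q_0$. Then
\[
\rho_h(1-\rho_h)=\Pr[Q_0\in G_h,\ Q_n\notin G_h]\le\sum_k\Pr[Q_{k-1}\in G_h,\ Q_k\notin G_h].
\]
Since $B_h$ is a product, $(Q_{k-1},Q_k)$ is distributed as $(P,P^{(k)})$ conditioned on both profiles lying in $B_h$. The $k$-th factor of $B_h$ contains all orders that top some particular bundle, so this condition has probability at least $\kappa\mu(B_h)$. Multiplying by $\mu(B_h)$ and using Lemma~\ref{lem:hist}(3), we get
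\[
\mu(G_h)(1-\rho_h)\le\kappa^{-1}\sum_k\Pr[P\in G_h\text{ and the pair }P,P^{(k)}\text{ is not safe}].
\]
Summing over $h$ and using Lemma~\ref{lem:hist}(2) proves (\ref{eq:box}).

For random probes, richness implies that every nonnegative function $\phi$ satisfies
\[
\E\sum_{L\text{ a probe of }j}\phi(L)\le\kappa^{-1}\,\E_{R\sim\mu_j}\phi(R).
\]
Likewise, summing a symmetric nonnegative function over unordered pairs of distinct probes costs a factor of at most $\kappa^{-2}/2$. In the square for $j$ and $k$ at $P$, consider the violations in which $k$ changes her report. Agent $j$ uses $R_j$ or a probe. Agent $k$ uses $R_k$ and a probe, or two probes. The expected number of these violations is therefore at most
\[
(1+\kappa^{-1})(\kappa^{-1}+\tfrac12\kappa^{-2})\,v_k\le\kappa^{-3}v_k,
\]
where we used $\kappa\le1/12$. Summing over ordered pairs $(j,k)$ shows that $P$ is irregular with probability at most $n\kappa^{-3}v$. The same holds for $P^{(k)}$. The other conditions for safety of $P,P^{(k)}$ fail with probability at most $(1+(n-1)\kappa^{-1})v_k\le n\kappa^{-1}v_k$. Hence
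\[
\E\eta\le2n^2\kappa^{-3}v+n\kappa^{-1}v\le3n^2\kappa^{-3}v.
\]
Finally, the expected number of profiles in the squares at $P$ at which $f$ is not pair-efficient is at most $\binom n2(1+\kappa^{-1})^2\epe\le n^2\kappa^{-2}\epe$. Lemma~\ref{lem:cover} now gives the bound on $\E\gamma$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:seq}]
A sequential dictatorship passes all three tests, so $f$ can fail a test only if it differs from that dictatorship at a profile involved in the test. The tests involve five profiles in total, each with distribution $\mu$. This gives the lower bound.

For the upper bound, fix the probes and define a sequential dictatorship $g$ as follows. After $j_1,\dots,j_{s-1}$ have taken $x^1,\dots,x^{s-1}$, call the agent $j$ for whom the history $h=(j_1,x^1,\dots,j_{s-1},x^{s-1},j)$ has the largest $\rho_h$, breaking ties by index. Call the histories ending in the other remaining agents \emph{rejected}. These competing histories have the same set $B_h$ and disjoint sets $G_h$, so every rejected history has $\rho_h\le1/2$. By (\ref{eq:box}), summed over $s$,
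\[
\sum_{h\text{ rejected}}\mu(G_h)\le2n\eta/\kappa .
\]
If $P\in G_h$ with $|h|=n$, and none of $h_1,\dots,h_n$ is rejected, then $f(P)=g(P)$. Hence $\delta_{\rm seq}(f)\le\gamma+2n\eta/\kappa$. Averaging over the probes and using (\ref{eq:exp}) and (\ref{eq:v}), we obtain
\[
\delta_{\rm seq}(f)\le7n^3\kappa^{-4}v+n^2\kappa^{-2}\epe\le14(n/\kappa)^4\varepsilon'(f).\qedhere
\]
\end{proof}

We turn to neutrality. In the exact setting, efficiency is derived by moving every agent's bundle to or near the top of her ranking~\cite[Lemma~3]{MX}. Such profiles are exponentially rare, so we argue differently.

Suppose two agents would like to exchange some items. The event that they are refused should be preserved when other agents lower bundles containing those items. The same is true of the mirror image of this event under the exchange, which is equally likely by neutrality. Two such decreasing events are positively correlated, yet they can hardly occur together. As the events are only approximately decreasing, we need a correlation inequality with an error term.

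For $t\le d$, let $\xi^+$ and $\xi^-$ be random points of $[0,1]^d$ that share independent uniform coordinates outside position $t$. Their $t$-th coordinates are the maximum and the minimum, respectively, of two further independent uniform variables. For a function $F$ on $[0,1]^d$, put $\Delta_t(F)=\E\,(F(\xi^+)-F(\xi^-))_+$, where $a_+=\max(a,0)$.

\begin{lem}\label{lem:harris}
For measurable $F,H:[0,1]^d\to[0,1]$ and the uniform distribution,
\[
\E F\cdot\E H\le\E[FH]+\frac12\sum_{t=1}^d\bigl(\Delta_t(F)+\Delta_t(H)\bigr).
\]
\end{lem}

\begin{proof}
Let $F_t$ and $H_t$ be the conditional expectations given the first $t$ coordinates. Writing the covariance in coordinate $t$ by means of two independent copies gives
\[
\E[F_tH_t]-\E[F_{t-1}H_{t-1}]=\tfrac12\,\E\bigl[(F_t(\xi^+)-F_t(\xi^-))(H_t(\xi^+)-H_t(\xi^-))\bigr].
\]
For $a,b\in[-1,1]$ we have $ab\ge-a_+-b_+$. By Jensen's inequality, the right side is therefore at least $-\frac12(\Delta_t(F)+\Delta_t(H))$. Sum over $t$.
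\end{proof}

\begin{lem}\label{lem:eff}
If $\mu$ is uniform and $f$ is category-wise neutral, then $\epe\le m^6\sqrt v$.
\end{lem}

\begin{proof}
{\bf Step 1: correlated profiles.}
Call a profile $P$ \emph{$l$-good} if it forms a violation with $(R,R_{-l})$ for less than a $1/(2m)$ fraction of the orders $R$. By Markov's inequality, a uniform profile fails to be $l$-good with probability at most $2mv_l$.

Two $l$-good profiles $P$ and $P'$ that differ only in the report of $l$ do not form a violation. To see this, note that a $1/m$ fraction of the orders top $f^l(P')$. One of them therefore yields a profile $P''$ that forms a violation with neither $P$ nor $P'$. By Lemma~\ref{lem:mono}, $f(P'')=f(P')$. Comparing $P$ with $P''$ shows that $R_l$ does not rank $f^l(P')$ above $f^l(P)$, and that $f(P)=f(P')$ if these bundles are equal. The remaining condition follows by exchanging $P$ and $P'$.

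Consequently, if two random profiles are each uniform and differ only in the report of $l$, then they form a violation with probability at most $4mv_l$, however they are correlated.

\smallskip
{\noindent\bf Step 2: two symmetric events.}
Fix agents $j<k$, disjoint bundles $y,z$, and $c\in\Mix(y,z)\setminus\{y\}$. Let $\tau$ exchange the items $y_i$ and $z_i$ in every category $i$ with $c_i\ne y_i$. Thus $\tau$ exchanges $y$ with $c$ and $z$ with $\bar c$. Define
\begin{align*}
\mathcal A&=\{P:f^j(P)=y,\ f^k(P)=z,\ c\succ_{R_j}y,\ \bar c\succ_{R_k}z\},\\
\mathcal A'&=\{P:f^j(P)=c,\ f^k(P)=\bar c,\ y\succ_{R_j}c,\ z\succ_{R_k}\bar c\}.
\end{align*}
By neutrality, $\mathcal A'=\tau(\mathcal A)$. Call a bundle \emph{special} if $\tau$ moves it. A special bundle overlaps $y$ or $z$. So in both events, no agent other than $j$ and $k$ receives a special bundle.

Generate the order of each agent $l\notin\{j,k\}$ by giving the bundles independent uniform scores in $[0,1]$ and ranking higher scores first. Let $\xi$ collect the scores of special bundles and $\omega$ the other scores. (If $n=2$, both are empty.) Let $F(\omega,\xi)$ and $H(\omega,\xi)$ be the conditional probabilities of $\mathcal A$ and $\mathcal A'$, taken over $R_j$ and $R_k$. Since $\tau$ fixes $\omega$ and permutes the coordinates of $\xi$,
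\begin{equation}\label{eq:sym}
\E_\xi F(\omega,\xi)=\E_\xi H(\omega,\xi)\quad\text{for almost every }\omega .
\end{equation}

\smallskip
{\noindent\bf Step 3: both events are nearly decreasing in $\xi$.}
Let $t$ be a coordinate of $\xi$ belonging to agent $l$. Let $P^+$ and $P^-$ be the profiles given by $\xi^+$ and $\xi^-$, with common $\omega$, $R_j$, and $R_k$. If $P^+\in\mathcal A$, then passing to $P^-$ only lowers a bundle that $l$ does not receive. By Lemma~\ref{lem:mono}, either $P^-\in\mathcal A$ or the two profiles form a violation.

Up to their order, $P^+$ and $P^-$ are the profiles given by the two independent draws of coordinate $t$, and each of those profiles is uniform. Step~1 therefore gives $\E_\omega\Delta_t(F(\omega,\cdot))\le4mv_l$. The same bound holds for $H$. Each agent has at most $m$ coordinates in $\xi$. By Jensen's inequality, (\ref{eq:sym}), and Lemma~\ref{lem:harris},
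\begin{equation}\label{eq:corr}
\mu(\mathcal A)^2\le\E_\omega\bigl[\E_\xi F\cdot\E_\xi H\bigr]\le\E[FH]+4m^2v .
\end{equation}

\smallskip
{\noindent\bf Step 4: the events rarely occur together.}
Draw the reports $Q$ of the other agents, and four orders $R_j,R_k,R_j',R_k'$, independently and uniformly. Then $\E[FH]$ is the probability that $(R_j,R_k,Q)\in\mathcal A$ and $(R_j',R_k',Q)\in\mathcal A'$. Independently, draw $S_j$ uniformly among the orders beginning with $c,y$, and $S_k$ among those beginning with $\bar c,z$. Keeping $Q$ fixed, consider the two paths
\[
(R_j,R_k)\to(S_j,R_k)\to(S_j,S_k),\qquad
(R_j',R_k')\to(S_j,R_k')\to(S_j,S_k).
\]
Suppose both events occur and none of the four steps is a violation. By Lemma~\ref{lem:mono}, the first path shows that $j$ gets $y$ at $(S_j,S_k,Q)$, while the second shows that she gets $c$. This is impossible.

Each of $S_j$ and $S_k$ has density at most $m^2$ with respect to the uniform distribution. Hence $\E[FH]\le2(m^2v_j+m^4v_k)\le2m^4v$. By (\ref{eq:corr}), $\mu(\mathcal A)\le2m^2\sqrt v$. There are at most $\binom n2m^3\le m^4/2$ choices of $(j,k,y,z,c)$, and a union bound proves the lemma.
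\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Serial dictatorships pass all three tests, and each test involves two uniform profiles. Hence $\varepsilon(f)\le6\delta(f)$.

For the upper bound, let $\Gamma$ be the group of renamings that permute the items within each category. We first show that
\begin{equation}\label{eq:neutral}
\delta(f)\le m^{24}\,v(f)\quad\text{whenever $f$ is category-wise neutral.}
\end{equation}
We may assume that $v\le m^{-24}$. Take $\kappa=m^{-2}$ and choose the probes at random. By (\ref{eq:exp}) and Lemma~\ref{lem:eff},
\[
\E\gamma\le m^7v+m^{11}\sqrt v\le\tfrac12,\qquad \E\eta/\kappa\le3m^9v .
\]
Fix an order $\pi$ of the agents. The sets $B_h$, for the histories of length $n$ with agent order $\pi$, are exactly the sets $\SD_\pi^{-1}(A)$ for the allocations $A$. They partition the profiles, and $\Gamma$ permutes them transitively. By neutrality, $\Gamma$ also preserves the event $\{f(P)=\SD_\pi(P)\}$. This event therefore has the same conditional probability in every such $B_h$. That probability equals its unconditional probability, which is at most $1-\delta(f)$.

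Since $f=\SD_\pi$ on $G_h$, we conclude that $\rho_h\le1-\delta(f)$ for every history of length $n$. Now (\ref{eq:box}) gives $(1-\gamma)\delta(f)\le\eta/\kappa$. Averaging over the probes yields $\delta(f)\le6m^9v$, which proves (\ref{eq:neutral}).

Finally, let $f$ be arbitrary. A uniform $M\in\Gamma$ is a composition of independent uniform permutations of the $p$ categories. Applying them one at a time shows that
\[
\Pr[f(M(P))\ne M(f(P))]\le p\,\ene .
\]
A renaming that fixes a linear order fixes every bundle, so $\Gamma$ acts freely on the profiles. Choose a uniform representative $P_0$ of each orbit, and define $\tilde f(M(P_0))=M(f(P_0))$ for $M\in\Gamma$. The mechanism $\tilde f$ is category-wise neutral, and the expected fraction of profiles on which it differs from $f$ is the probability displayed above. Fix representatives for which this fraction is at most $p\,\ene$. By (\ref{eq:v}),
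\[
v(\tilde f)\le v(f)+2np\,\ene\le2np\,\varepsilon(f)\le2m\,\varepsilon(f).
\]
Applying (\ref{eq:neutral}) to $\tilde f$, we obtain $\delta(f)\le p\,\ene+2m^{25}\varepsilon(f)\le m^{26}\varepsilon(f)$.
\end{proof}

\paragraph{The linear dependence is optimal.}
The two inequalities in Theorem~\ref{thm:main} show that $\delta(f)$ and $\varepsilon(f)$ agree up to a factor polynomial in $m$, for every $f$. Changing a serial dictatorship at one profile gives $\delta(f)=(m!)^{-n}$ and $\varepsilon(f)\le 6(m!)^{-n}$. So no bound $\delta(f)\le m^{C}\varepsilon(f)^{a}$ with constants $C$ and $a>1$ can hold.

\paragraph{A factor polynomial in $m$ is necessary.}
In Example~\ref{ex:second}, $\delta(f)/\varepsilon(f)\ge2nm/3$. In particular, $m^{26}$ cannot be replaced by a polynomial in $n$ and $p$.

\paragraph{Two categories are necessary in Theorem~\ref{thm:seq}.}
Let $p=1$ and $n=2$. Give item $j$ to agent $j$ unless both agents prefer to swap. This mechanism has $\varepsilon'(f)=0$, but it is not a sequential dictatorship.

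\section{Manipulation, Testing, and Rank Efficiency}\label{sec:cons}

In this section $n\ge2$, $p\ge2$, and $\mu$ is uniform. As in~\cite{MX}, the \emph{expected egalitarian rank} of $f$ is the expectation of the largest rank that any agent assigns to her own bundle, where rank $1$ is best.

\begin{prop}
Let $f$ be a mechanism for a basic categorized domain, and let $0<\theta\le1$.
\begin{enumerate}
\item Suppose that $f$ is non-bossy and category-wise neutral, and that $\delta(f)\ge\theta$. Then at a random profile, a random agent gains from a uniformly random report with probability at least $\theta/m^{26}$.
\item There is a test that evaluates $f$ at $O(m^{26}/\theta)$ profiles, accepts every serial dictatorship, and rejects with probability at least $2/3$ if $\delta(f)\ge\theta$.
\item The expected egalitarian rank of $f$ is at least $(m+1)/2-m^{27}\varepsilon(f)$.
\end{enumerate}
\end{prop}

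\begin{proof}
Part (1) is Theorem~\ref{thm:main} with $\enb=\ene=0$.

For (2), run each of the three random tests that define $\varepsilon(f)$ independently $N=\lceil2m^{26}/\theta\rceil$ times, and reject if any run fails. A serial dictatorship is never rejected. If $\delta(f)\ge\theta$, the probability of acceptance is at most $e^{-N\varepsilon(f)}\le e^{-2}$.

For (3), consider the last agent of a serial dictatorship nearest to $f$. Her bundle under that dictatorship is independent of her report, so its expected rank is $(m+1)/2$. Passing to $f$ changes this expectation by at most $m\delta(f)\le m^{27}\varepsilon(f)$.
\end{proof}

\section{Summary and Future Work}

For basic categorized domains with at least two categories and uniformly random preferences, the failure probability of the three axioms of Mackin and Xia determines the distance to the serial dictatorships, up to a factor polynomial in the number of bundles. With pair-efficiency in place of neutrality, the analogous statement holds for sequential dictatorships under every $\kappa$-rich product distribution, with a factor polynomial in $n/\kappa$.

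Several questions remain. The best factor in Theorem~\ref{thm:main} lies between $2nm/3$ and $m^{26}$. Our argument does not cover a single category, where Lemmas~\ref{lem:full} and~\ref{lem:pair} fail, so we do not know whether Svensson's theorem has a polynomial quantitative version. It would also be interesting to treat correlated preferences, separable preferences, and randomized mechanisms.

{\small
\begin{thebibliography}{99}

\bibitem{BM} M.~Babaioff and N.~Manaker Morag. On truthful mechanisms without Pareto-efficiency: Characterizations and fairness. arXiv:2411.11131, 2024.

\bibitem{ES} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics} 9, 1981.

\bibitem{Ek} \"O.~Ekici. Pair-efficient reallocation of indivisible objects. \emph{Theoretical Economics} 19, 2024.

\bibitem{Fe} D.~Feng. Efficiency in multiple-type housing markets. arXiv:2308.14989, 2023.

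\bibitem{FKKN} E.~Friedgut, G.~Kalai, N.~Keller, and N.~Nisan. A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives. \emph{SIAM Journal on Computing} 40, 2011.

\bibitem{Har} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 1960.

\bibitem{Hat} J.~W. Hatfield. Strategy-proof, efficient, and nonbossy quota allocations. \emph{Social Choice and Welfare} 33, 2009.

\bibitem{IKM} M.~Isaksson, G.~Kindler, and E.~Mossel. The geometry of manipulation: A quantitative proof of the Gibbard--Satterthwaite theorem. \emph{Combinatorica} 32, 2012.

\bibitem{MX} E.~Mackin and L.~Xia. Allocating indivisible items in categorized domains. arXiv:1504.05932, 2015.

\bibitem{MT} D.~Monte and N.~Tumennasan. Centralized allocation in multiple markets. \emph{Journal of Mathematical Economics} 61, 2015.

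\bibitem{MR} E.~Mossel and M.~Z. R\'acz. A quantitative Gibbard--Satterthwaite theorem without neutrality. \emph{Combinatorica} 35, 2015.

\bibitem{Pa} S.~P\'apai. Strategyproof and nonbossy multiple assignments. \emph{Journal of Public Economic Theory} 3, 2001.

\bibitem{RA} J.~Root and D.~S. Ahn. Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776, 2020.

\bibitem{Si} S.~Sikdar, X.~Guo, H.~Wang, L.~Xia, and Y.~Cao. Sequential mechanisms for multi-type resource allocation. arXiv:2101.12522, 2021.

\bibitem{Sv} L.-G. Svensson. Strategy-proof allocation of indivisible goods. \emph{Social Choice and Welfare} 16, 1999.

\end{thebibliography}
}

\end{document}
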